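# An Arctangent Law for Shared Subspace Estimation below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separating what several data sets have in common from what is specific to each is a basic task in multi-view and federated learning. We consider the JIVE model, in which $K$ noisy $n\times d$ matrices share a subspace and also contain individual components of rank at most $q$. We ask how accurately the shared subspace can be estimated when the signal level $\lambda$ lies below the spectral threshold $\lambda_*=(nd)^{1/4}$. For $n\asymp d$ and $\log^2K\ll q\ll n$, we show that the minimax error is
$$K^{-(1+\omega)/4}+K^{-\omega/2}(q/n)^{\min(\omega,1-\omega)/2},\qquad \omega=\tfrac4\pi\arctan(\lambda/\lambda_*),$$
up to a factor $K^{o(1)}$. Thus additional views help at every signal level, but the exponent varies continuously with the signal and reaches $1/2$ only at the threshold. A polynomial-time estimator attains the rate, and the lower bound holds for all estimators.

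## 1 Introduction

The same units are often measured by several assays, sensors or clients. The model of Joint and Individual Variation Explained (JIVE) [12] describes such data by one shared low-dimensional component and one individual component per source. A closely related model underlies personalized PCA [16].

Formally, we observe $K$ matrices of size $n\times d$, called *views*:
$$A_k=M_k+Z_k,\qquad M_k=UV_k^\top+U_kW_k^\top,\qquad k\in[K].$$
The matrices $U\in\mathbb R^{n\times r}$ and $U_k\in\mathbb R^{n\times r_k}$ have orthonormal columns, and $U^\top U_k=0$. The loadings $V_k,W_k$ need not be orthogonal to each other. The noise entries are independent Gaussians with known variance, which we scale to one. The loss of an estimator $\widehat U$ is the operator norm $\|\widehat U\widehat U^\top-UU^\top\|$.

Let $\lambda$ be a lower bound on the nonzero singular values of the $M_k$. In a single low-rank view, a component is reflected in the top singular vectors only if its strength exceeds $\lambda_*=(nd)^{1/4}$ [4, 5]. We study what pooling can achieve when $\lambda<\lambda_*$.

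**Related works.** The standard estimator is AJIVE [7]. Yang and Ma [21] analyze it when $\lambda/\lambda_*$ exceeds a large constant. For $n\asymp d$, and with ranks, conditioning and misalignment held fixed, their bound is
$$(\lambda_*/\lambda)K^{-1/2}+(\lambda_*/\lambda)^2$$
up to logarithms. Their minimax lower bound has order $K^{-1/2}$. They also exhibit an oracle-aided estimator whose error does not vanish as $K$ grows, and leave open whether weak signals create an information-theoretic barrier.

Li and Lyu [11] show, again well above the threshold, that the error floor of AJIVE depends on the geometry of the loadings. Song, Yang and Ma [18] propose a bias-corrected subspace intersection method and identify an additional misalignment term in the minimax rate. Other pooling methods are understood when individual components are absent or the shared directions are singular vectors of the signals [1, 3, 13]. For general loadings and $\lambda<\lambda_*$, we know of no published consistency guarantee, and of no published lower bound that decays more slowly than $K^{-1/2}$.

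Several of our tools come from other problems. Pairing Hermite estimators with moment-matching priors is classical in functional estimation [6, 10]. Complex analysis solves the corresponding extremal problems in population recovery [14, 15]. Walk polynomials are used to estimate spectral quantities in [8, 9]. Expansions in latent and noise variables give lower bounds for low-degree estimators in [17]. We turn such an expansion into a transport of measures, which gives a bound for all estimators.

**Contributions.** Write $a=(\lambda/\lambda_*)^2<1$, let $q$ bound the individual ranks, and put
$$\omega=\omega(a)=\frac4\pi\arctan\sqrt a,\qquad 
\rho=K^{-(1+\omega)/4}+K^{-\omega/2}\Big(\frac qn\Big)^{\min(\omega,1-\omega)/2}. \tag{1}$$
We prove that $\rho$ is the minimax rate up to an arbitrarily small power of $K$. The two extreme cases are
$$K^{-\frac14-\frac1\pi\arctan(\lambda/\lambda_*)}\qquad\text{and}\qquad K^{-\frac2\pi\arctan(\lambda/\lambda_*)}.$$
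The first applies when $n/q$ exceeds a sufficiently large power of $K$. The second applies when $q$ is a small constant fraction of $n$. At $\lambda=\lambda_*/2$ the exponents are about $0.398$ and $0.295$.

This answers the question of [21] in our range of dimensions. Weak signals do create an information-theoretic barrier, and it begins exactly at $\lambda_*$. It takes the form of a smaller exponent, and there is no error floor.

Section 2 constructs the estimator. Section 3 states both bounds and proves the upper one. Section 4 discusses their scope. The remaining proofs are in the Appendix.

Throughout, $d/n\in[\beta^{-1},\beta]$ for a fixed $\beta$. Constants $c,C>0$ may depend on fixed parameters, but never on $n,d,K,q$. We write $|\cdot|$ for the Euclidean norm, $\mathbb D$ for the closed unit disc, and $\|p\|_E=\sup_E|p|$.

## 2 Beyond singular vectors for shared subspace estimation

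### 2.1 AJIVE algorithm

Let $P_k$ be the projector onto $\operatorname{col}(M_k)$, and set
$$G_k=M_kM_k^\top/\lambda_*^2,\qquad \bar P=\frac1K\sum_kP_k,\qquad \bar G=\frac1K\sum_kG_k.$$
The shared subspace is the top eigenspace of $\bar P$. AJIVE estimates each $P_k$ by a truncated SVD and averages the results. Averaging reduces the variance but not the bias, and below the threshold the SVD misses the weak components altogether.

### 2.2 Debiasing via Hermite polynomials

If a polynomial $f$ vanishes at zero and is close to one on the nonzero spectrum of $G_k$, then $f(G_k)$ is close to $P_k$. Moreover, $f(G_k)$ has an exactly unbiased estimator. For a real polynomial $f$, define
$$\widehat f(A)=\mathbb E_{Z'}\,f\big((A+\mathrm iZ')(A+\mathrm iZ')^\top/\lambda_*^2\big), \tag{2}$$
where $Z'$ is an auxiliary standard Gaussian matrix. Its variance is controlled by the size of $f$ in the complex plane.

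**Proposition 1.** *Fix $b>1$ and an open neighborhood $\mathcal N$ of $\mathbb D\cup[0,b]$. Suppose that $G=MM^\top/\lambda_*^2$ has norm at most $b$ and that $\operatorname{rank}M+\deg f\le cn$. Then $\mathbb E\widehat f(M+Z)=f(G)$, and for all unit vectors $x,y$,*
$$\operatorname{Var}\big(x^\top\widehat f(M+Z)\,y\big)\le C\|f\|_{\mathcal N}^2/n.$$

We therefore need polynomials that are close to one on an interval and as small as possible on the disc. The trade-off is governed by $\omega(a)$. This is the probability that planar Brownian motion started at zero reaches the unit circle before the slit $[a,1)$.

**Proposition 2.** *Fix $0<a_0<1<b$ and $0<\omega_0<\omega(a_0)$. There is an open neighborhood $\mathcal N$ of $\mathbb D\cup[0,b]$ with the following property. For every $\varepsilon\in(0,1]$ there is a real polynomial $f_\varepsilon$ of degree at most $C\log(e/\varepsilon)$ such that*
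$$f_\varepsilon(0)=0,\qquad \|f_\varepsilon-1\|_{[a_0,b]}\le\varepsilon^{\omega_0},\qquad \|f_\varepsilon\|_{\mathcal N}\le C\varepsilon^{\omega_0-1}.$$

The proofs are in Appendices A and B.

### 2.3 Capping large singular values

We assume no upper bound on the signal, so we first enforce one without changing the column spaces.

We use the standard device of Gaussian splitting. Given positive weights $\pi_1+\dots+\pi_m=1$, take an orthogonal $m\times m$ matrix with first column $(\sqrt{\pi_i})_i$. Apply it to the list formed by $A=M+Z$ and $m-1$ fresh noise matrices. The outputs are independent, with means $\sqrt{\pi_i}M$ and unit noise.

**Algorithm 1** (preprocessing of one view, with constants $\alpha,B$).

1. Split $A$ into $A^\circ$ and $A'$ with weights $\alpha$ and $1-\alpha$.
2. Put $R=\big(I+A^{\circ\top}A^\circ/(B\lambda_*^2)\big)^{-1/2}$ and $A''=A'R+Z'(I-R^2)^{1/2}$, with fresh noise $Z'$.
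3. Split $A''$ into a *side copy* and a *main copy* with weights $\alpha$ and $1-\alpha$.

Given $A^\circ$, the main copy has mean $(1-\alpha)MR$ and unit noise. By Lemma 1, the nonzero eigenvalues of the corresponding matrix $G$ lie in $[a_0,b]$. Here $a_0<a$ is as close to $a$ as we wish, and $b$ is a constant. In the description and analysis of the estimator, $M_k$ and $G_k$ now refer to these new means. The projectors $P_k$ are unchanged.

### 2.4 Choice of the degree

Approximation error accumulates only in directions that many views have in common. There are few such directions, so in them we can afford a more accurate and noisier polynomial.

Using the side copies, Lemma 2 gives symmetric estimates $\widehat G$ of $\bar G$ and $\widehat P$ of $\bar P$. The second has only constant accuracy. Order the eigenvectors of $\widehat G$ by decreasing eigenvalue, and let $\ell_*=\lfloor\log_2\min(\sqrt K,n/q)\rfloor$. Define the following projectors:

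- $\Pi_0$ projects onto the first $2q$ eigenvectors.
- For $1\le\ell<\ell_*$, $\Pi_\ell$ projects onto those with index in $(q2^\ell,q2^{\ell+1}]$.
- $\Pi_{\ell_*}$ projects onto the rest.

The rank of $\Pi_\ell$ is at most $m_\ell$, where $m_\ell=q2^{\ell+1}$ for $\ell<\ell_*$ and $m_{\ell_*}=n$. Set
$$\gamma_\ell=2^{-\ell},\qquad \varepsilon_\ell=\max\Big\{\Big(\frac{m_\ell}{nK\gamma_\ell}\Big)^{1/2},\,K^{-1/\omega}\Big\}\le1.$$
For a batch $I\subset[K]$, we estimate $P_I=|I|^{-1}\sum_{k\in I}P_k$ by
$$\widehat P_I=\sum_{\ell=0}^{\ell_*}\Pi_\ell\,\frac1{|I|}\sum_{k\in I}\widehat f_{\varepsilon_\ell}(A_k^{\rm main}).$$

### 2.5 Resulting algorithm

Here $\theta$ is the misalignment parameter of Condition 3 below.

**Algorithm 2.**

1. Preprocess every view. Compute $\widehat G$, $\widehat P$ and the projectors $\Pi_\ell$.
2. Let $Y_0$ consist of the top $r$ eigenvectors of $\widehat P$.
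3. Put $T=\lceil4\theta^{-1}\log K\rceil$ and $K_0=\lfloor\theta K/(2T)\rfloor$.
4. For $t=1,\dots,T$, draw a uniformly random batch $I_t$ of $K_0$ views not in earlier batches, and set $Y_t=\widehat P_{I_t}Y_{t-1}$.
5. Return an orthonormal basis $\widehat U$ of an $r$-dimensional space containing $\operatorname{col}(Y_T)$.

The algorithm uses the bound $q$, but not the individual ranks themselves.

## 3 Provable guarantees

### 3.1 Outline of the argument

**Step 1. Bias.** On the range of $\Pi_\ell$, the matrix $\bar P$ has size $O(\gamma_\ell)$. Up to logarithms, the bias there is at most $\sqrt{\gamma_\ell}\,\varepsilon_\ell^{\omega_0}$.

**Step 2. Variance.** The stochastic error on the same range is of order $\sqrt{m_\ell/(nK)}\,\varepsilon_\ell^{\omega_0-1}$. The choice of $\varepsilon_\ell$ balances the two errors, and the worst scale gives (1).

**Step 3. Iteration.** Each $P_{I_t}$ fixes the shared subspace and contracts its complement on average. The batches are disjoint, so second-moment bounds suffice.

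### 3.2 Main result

Fix $\beta\ge1$, $r\ge1$, $a\in(0,1)$ and $\theta\in(0,1/2]$.

**Condition 1.** *We have $\beta^{-1}\le d/n\le\beta$ and $r_k\le q$ for all $k$, where $q\ge1$ is an integer.*

**Condition 2.** *Each $M_k$ has rank $r+r_k$, and its nonzero singular values are at least $\sqrt a\,\lambda_*$.*

The rank requirement ensures that $\operatorname{col}(U)\subset\operatorname{col}(M_k)$. Condition numbers are unrestricted.

**Condition 3.** *We have $\|K^{-1}\sum_kU_kU_k^\top\|\le1-\theta$.*

This is the misalignment condition of [16, 21]. It prevents an individual direction from being shared by all views.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c,C>0$, and a choice of the constants in Algorithm 2, with the following property. If Conditions 1–3 hold, $q\le cn$ and $C\le K\le e^{cn}$, then*
$$\mathbb E\|\widehat U\widehat U^\top-UU^\top\|\le CK^{\eta}\rho.$$
*The estimator can be implemented in time polynomial in $n$ and $K$.*

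If $\lambda\ge\lambda_*$, Condition 2 holds for every $a<1$. The theorem then gives every exponent below $1/2$.

### 3.3 Proof of Theorem 1

Put $\omega_0=(1-\eta/2)\omega$, and choose $a_0<a$ with $\omega(a_0)>\omega_0$. Take $\alpha,B,b$ from Lemma 1 and the polynomials from Proposition 2.

Condition on the matrices $A_k^\circ$ and on $\widehat G,\widehat P$. By Lemmas 1 and 2, outside an event of probability $(K+2)e^{-n}\le C/K$, the nonzero eigenvalues of every $G_k$ lie in $[a_0,b]$ and
$$\|\widehat G-\bar G\|\le CK^{-1/2},\qquad \|\widehat P-\bar P\|\le\theta/10. \tag{3}$$
The exceptional event is negligible because $\rho\ge K^{-1/2}$. The main copies remain independent under this conditioning.

The matrix $\bar P$ is the identity on $\operatorname{col}(U)$ and has norm at most $1-\theta$ on the complement. The Davis–Kahan theorem therefore gives $\sigma_r(U^\top Y_0)\ge\sqrt3/2$.

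By Lemma 3, for each fixed batch $I$ and vector $y$,
$$\mathbb E|(\widehat P_I-P_I)y|^2\le\varrho^2|y|^2,\qquad \varrho=CK^{\eta/2}\rho\log K. \tag{4}$$
The main copies in $I_t$ have not been used before step $t$, so (4) applies conditionally to the columns of $Y_{t-1}$. We may assume $T\varrho\le1/2$, since otherwise the claim is trivial.

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$. Then $\|Y_t\|_{L^2}\le(1+\varrho)^t\sqrt r\le2\sqrt r$. Since $U^\top P_{I_t}=U^\top$,
$$\|U^\top(Y_T-Y_0)\|_{L^2}\le2\sqrt r\,T\varrho. \tag{5}$$

At least $(1-\theta/2)K$ views are available at every step. Hence, for $y\perp\operatorname{col}(U)$ and conditionally on the past,
$$\mathbb E|P_{I_t}y|^2\le\mathbb E\,y^\top P_{I_t}y\le\frac{1-\theta}{1-\theta/2}|y|^2\le(1-\theta/2)|y|^2.$$
The projector $Q=I-UU^\top$ commutes with $P_{I_t}$, so
$$\|QY_t\|_{L^2}\le(1-\theta/4)\|QY_{t-1}\|_{L^2}+2\sqrt r\,\varrho.$$
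It follows that $\|QY_T\|_{L^2}\le\sqrt r\,(K^{-1}+8\varrho/\theta)$.

If $\|U^\top(Y_T-Y_0)\|\le1/3$, then $\sigma_r(Y_T)\ge1/2$ and the loss is at most $2\|QY_T\|$. The loss never exceeds one. Thus, in all cases,
$$\|\widehat U\widehat U^\top-UU^\top\|\le2\|QY_T\|+3\|U^\top(Y_T-Y_0)\|.$$
By (5), the expectation is at most $CK^{\eta/2}\rho\log^2K\le CK^\eta\rho$.

It remains to evaluate (2). Our polynomials have degree $O(\log K)$ and, by Cauchy's estimate, coefficients of size $K^{O(1)}$. The operator norm of one Monte Carlo draw in (2) therefore has second moment $K^{O(1)}$. An average of $nK^{O(1)}$ draws is still unbiased and adds at most $1/n$ to the variance in Proposition 1. This changes only the constant in (4). ∎

### 3.4 Lower bound

No estimator improves on the exponent in Theorem 1.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. If $K\ge C$ and $C\log^2K\le q\le n$, then*
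$$\inf_{\widehat U}\ \sup\ \mathbb E\|\widehat U\widehat U^\top-UU^\top\|\ge cK^{-\eta}\rho.$$
*The infimum is over all estimators, and the supremum is over all models satisfying Conditions 1–3.*

The proof is in Appendix D. It gives the left factors of each view Gaussian priors with different variances. Their means define a matrix-valued measure on the variance axis, and the shared subspace is determined by its atom at zero. We show that the data see this measure only through noisy moments. The atom can then be moved while an oscillating perturbation on the slit hides the change.

## 4 Discussion

Theorems 1 and 2 determine the minimax exponent for $C\log^2K\le q\le cn$. In this range, the spectral threshold of a single matrix is also the exact boundary for the exponent $1/2$ in the pooled problem.

The bounds match only up to $K^{\pm\eta}$, and the constants deteriorate as $\eta$ decreases. We do not claim that the upper bound is optimal for $q\ll\log^2K$. We also treat $r$, $\theta$ and the aspect ratio as fixed, and we use Gaussian noise of known variance. The dependence on small $\theta$ below the threshold is a natural next question.

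## A Proof of Proposition 1

We use the transform $\phi^\sharp$ and the norm $\|\cdot\|_\sharp$ of Appendix E.2. Let $\phi(M)=x^\top f(MM^\top/\lambda_*^2)y$, and let $\phi_m(Z)$ be the part of $\phi(M+Z)$ that is homogeneous of degree $m$ in $Z$. Then
$$x^\top\widehat f(M+Z)y=\sum_m\phi_m^\sharp(Z).$$
Its mean is $\phi_0=\phi(M)$, and its variance is $\sum_{m\ge1}\|\phi_m\|_\sharp^2$.

Define
$$H=\frac1{\lambda_*}\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad 
\mathcal Z=\frac1{\lambda_*}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad R_z=(z-H)^{-1}.$$
After padding $x,y$ with zeros, we have $\phi(M+Z)=x^\top f((H+\mathcal Z)^2)y$.

Let $\Gamma$ be the boundary of the $\xi$-neighborhood of $\mathbb D\cup[-\sqrt b,\sqrt b]$. Choose $\xi\in(0,1)$ so small that $z^2\in\mathcal N$ on $\Gamma$. Cauchy's formula and the Neumann series give
$$\phi_m(Z)=\frac1{2\pi\mathrm i}\oint_\Gamma f(z^2)\,(R_zx)^\top\mathcal Z\,(R_z\mathcal Z)^{m-1}R_zy\,dz,\qquad m\ge1. \tag{6}$$
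This holds for small $Z$, and hence for all $Z$ by homogeneity. On $\Gamma$ we have $|z|\ge1+\xi$ and $\|R_z\|\le1/\xi$.

Let $v=(v',v'')$ be a vector of homogeneous polynomials of degree $j$, with blocks of lengths $n$ and $d$. Put
$$\|v\|_*=\|v'\|_\sharp+(n/d)^{1/4}\|v''\|_\sharp.$$
This norm is equivalent to $\|v\|_\sharp$, with constants depending on $\beta$. The weight is chosen so that Lemma 9 gives
$$\|\mathcal Zv\|_*\le\sqrt{1+\beta j/n}\,\|v\|_*.$$

Let $s=\operatorname{rank}M$. The projector $\Pi_H$ onto the range of $H$ is block diagonal, with two blocks of rank $s$. Moreover, $R_z=z^{-1}I+(R_z-z^{-1}I)\Pi_H$. Applying Lemma 9 to $\Pi_H\mathcal Zv$ yields
$$\|R_z\mathcal Zv\|_*\le\bigg(\frac{\sqrt{1+\beta j/n}}{1+\xi}+\frac C\xi\sqrt{\frac{s+j}n}\bigg)\|v\|_*\le\frac{\|v\|_*}{1+\xi/2}$$
for all $j\le2\deg f$, provided $c$ is small enough.

For the leftmost factor $\mathcal Z$ in (6), the real and imaginary parts of each block of $R_zx$ span at most two dimensions. Lemma 9 with projectors of rank at most two then gives
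$$\|\phi_m\|_\sharp\le C\|f\|_{\mathcal N}\sqrt{(m+1)/n}\,(1+\xi/2)^{-m}.$$
Summing the squares proves the claim. ∎

## B Proof of Proposition 2

For $\varepsilon\in(0,1)$, let
$$\delta=\inf\big\{\max(\|p\|_{[a_0,b]},\,\varepsilon\|p\|_{\mathbb D}):\ p\text{ a complex polynomial},\ p(0)=1\big\}\le1.$$
By Lemma 8, there are measures $\mu$ on $[a_0,b]$ and $\nu$ on $\mathbb D$, each of total variation at most one, such that
$$\delta p(0)=\int p\,d\mu+\varepsilon\int p\,d\nu$$
for every polynomial $p$. The function
$$\Phi(z)=\delta-\int\frac z{z-t}\,d\mu(t)$$
is holomorphic off $[a_0,b]$, and $\Phi(0)=\delta$. Expanding in powers of $1/z$ shows that, for $|z|>b$,
$$\Phi(z)=\varepsilon\int\frac z{z-t}\,d\nu(t). \tag{7}$$
By analytic continuation, (7) holds on the connected set $\{|z|>1\}\setminus[a_0,b]$.

Choose $R>1$ and $\xi>0$ such that $\omega(a_0/R)-\xi>\omega_0$. Let $h$ be the function of Lemma 7 for radius $R$ and slit $[a_0,R)$, and put $\Omega=\{h>\xi\}$. On the part of $\Omega$ with $|z|\ge(1+R)/2$, formula (7) gives $|\Phi|\le C\varepsilon$. The remaining part is at positive distance from $[a_0,b]$, so $|\Phi|\le C$ there. These constants do not depend on $\varepsilon$.

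The subharmonic function $\log|\Phi/C|+(h-\xi)\log(1/\varepsilon)$ therefore has nonpositive upper limit at every boundary point of $\Omega$. The maximum principle at zero gives
$$\delta\le C\varepsilon^{\omega(a_0/R)-\xi}.$$

Fix $\varepsilon=\varepsilon_0<1$ so small that the right side is below $\varepsilon_0^{\omega_0}$. We obtain a fixed polynomial $p$ with
$$p(0)=1,\qquad \|p\|_{[a_0,b]}<\varepsilon_0^{\omega_0},\qquad \|p\|_{\mathbb D}<\varepsilon_0^{\omega_0-1}.$$
Taking real parts of its coefficients preserves these properties. The claim follows with
$$\mathcal N=\{|p|<\varepsilon_0^{\omega_0-1}\},\qquad f_\varepsilon=1-p^{\lceil\log\varepsilon/\log\varepsilon_0\rceil}.\qquad∎$$

## C Proofs for Theorem 1

### C.1 Preprocessing

**Lemma 1.** *For every $a_0\in(0,a)$ there are constants $\alpha,B$ and $b>1$ with the following property. If $M$ satisfies Condition 2 and $P$ projects onto $\operatorname{col}(M)$, then with probability at least $1-e^{-n}$,*
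$$a_0P\preceq(1-\alpha)^2MR^2M^\top/\lambda_*^2\preceq bP.$$

*Proof.* With the stated probability, the noise in $A^\circ$ has squared norm at most $C_1\lambda_*^2$. Put $S=M^\top M/\lambda_*^2$. For $B\ge2C_1$, the inequalities $|x|^2/2-|y|^2\le|x+y|^2\le2|x|^2+2|y|^2$ give
$$\frac12I+\frac\alpha{2B}S\preceq R^{-2}\preceq\Big(1+\frac{2C_1}B\Big)I+\frac{2\alpha}BS.$$
Invert these inequalities and conjugate by $M/\lambda_*$. This yields
$$\frac{a}{1+2(C_1+\alpha a)/B}\,P\preceq MR^2M^\top/\lambda_*^2\preceq\frac{2B}\alpha P.$$
Take $\alpha$ small, $B$ large and $b=2B/\alpha$. ∎

### C.2 Preliminary estimates

**Lemma 2.** *Fix a real polynomial $g$ with $g(0)=0$. Suppose that $\|G_k\|\le b$ for all $k$ and that $K\le e^n$. From the side copies one can compute a symmetric matrix within $CK^{-1/2}$ of $K^{-1}\sum_kg(G_k)$ in operator norm, with probability at least $1-e^{-n}$.*

We obtain $\widehat G$ from $g(t)=t$. We obtain $\widehat P$ from $g=f_\varepsilon$, with $\varepsilon$ fixed so that $\varepsilon^{\omega_0}\le\theta/20$. This gives (3) for $K\ge C$.

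*Proof.* Write $g(t)=\sum_{j=1}^Dg_jt^j$. Split the $k$-th side copy into $2D$ independent matrices. Rescale them to obtain $N_1,\dots,N_{2D}$, each with mean $M_k/\lambda_*$ and noise level $O(n^{-1/2})$. Then
$$\sum_jg_jN_1N_2^\top\cdots N_{2j-1}N_{2j}^\top$$
is unbiased for $g(G_k)$.

Clip the singular values of each $N_i$ at a large constant. Clipping has an effect with probability at most $Ce^{-n}$. By Cauchy–Schwarz, it changes the mean of the estimator by at most $Ce^{-n/2}\le CK^{-1/2}$.

Clipping is the Frobenius projection onto a convex set, so it is 1-Lipschitz. After averaging over the views, each bilinear form in unit vectors is therefore a $C/\sqrt{nK}$-Lipschitz function of the Gaussian noise. Gaussian concentration and a union bound over two $1/4$-nets of size $9^n$ give the bound. Symmetrization does not increase the error. ∎

### C.3 Averaging over a batch

**Lemma 3.** *Suppose that (3) holds and that the nonzero eigenvalues of every $G_k$ lie in $[a_0,b]$. Under the assumptions of Theorem 1, inequality (4) holds for each fixed batch of size $K_0$.*

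*Proof.* We first show that
$$\|\Pi_\ell\bar P\Pi_\ell\|\le C\gamma_\ell. \tag{8}$$
For $\ell=0$ this is immediate. For $\ell\ge1$, the bound $\operatorname{tr}\bar G\le b(r+q)$ shows that the eigenvalue of $\bar G$ with index $q2^\ell$ is at most $C\gamma_\ell$. Weyl's inequality and (3) give $\|\Pi_\ell\bar G\Pi_\ell\|\le C(\gamma_\ell+K^{-1/2})$. Since $\gamma_\ell\ge K^{-1/2}$ and $\bar P\preceq\bar G/a_0$, (8) follows.

Let $|y|=1$ and $f=f_{\varepsilon_\ell}$. Since $f(0)=0$, we have $f(G_k)-P_k=P_k(f(G_k)-I)P_k$. For a unit vector $z$ in the range of $\Pi_\ell$,
$$\Big|\frac1{K_0}\sum_{k\in I}z^\top(f(G_k)-P_k)y\Big|^2\le\frac{\varepsilon_\ell^{2\omega_0}}{K_0}\sum_{k\in I}|P_kz|^2\le C\frac K{K_0}\gamma_\ell\varepsilon_\ell^{2\omega_0}.$$
This bounds the squared bias on that range.

The degree of $f$ is at most $C\log K$, so Proposition 1 applies. Summing it over an orthonormal basis of the range bounds the variance by
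$$\frac{Cm_\ell}{nK_0}\varepsilon_\ell^{2\omega_0-2}\le C\frac K{K_0}\gamma_\ell\varepsilon_\ell^{2\omega_0}.$$

Since $\varepsilon_\ell\ge K^{-1/\omega}$, we have $\varepsilon_\ell^{\omega_0}\le K^{\eta/2}\varepsilon_\ell^\omega$. For $\ell<\ell_*$,
$$\sqrt{\gamma_\ell}\,\varepsilon_\ell^\omega\le K^{-1}+C\gamma_\ell^{1/2-\omega}\Big(\frac q{nK}\Big)^{\omega/2}\le C\rho,$$
because $q/n\le\gamma_\ell\le1$ and a power is maximized at an endpoint. At the last scale $\gamma_{\ell_*}\le2\max(K^{-1/2},q/n)$, so
$$\sqrt{\gamma_{\ell_*}}\,\varepsilon_{\ell_*}^\omega\le K^{-1}+\gamma_{\ell_*}^{(1-\omega)/2}K^{-\omega/2}\le C\rho.$$
Sum over the $O(\log K)$ orthogonal ranges and use $K/K_0\le C\log K$. ∎

## D Proof of Theorem 2

Fix $a<a_1<b_1<\varsigma^2<1$ such that
$$\omega_1:=\omega(a_1/b_1)\le(1+\eta/2)\omega,$$
and put $\zeta=(1+b_1/\varsigma^2)/2<1$. A large constant $w\ge1$ and a small constant $c_0$ will be chosen in Section D.5.

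We may assume $q\le c_0^2n$. Indeed, replacing $q$ by $\min(q,\lfloor c_0^2n\rfloor)$ shrinks the class and changes $\rho$ by at most a constant factor. Define
$$J=\Big\lceil\frac{\log K}{\omega\log(1/\zeta)}\Big\rceil,\qquad L=J+1,\qquad N=\lfloor q/L\rfloor-1.$$
Then $\zeta^J\le K^{-1/\omega}$ and $N\asymp q/\log K$. By taking the constant in the theorem large, we can make $N/\log K$ as large as we need and $J/n$ as small as we need. In particular,
$$\Lambda:=(1+2\beta J/n)/\varsigma^2\quad\text{satisfies}\quad\Lambda b_1\le\zeta.$$

### D.1 Matching moments

**Lemma 4.** *Let $\varepsilon\in(0,1]$ and $\delta=\varepsilon^{\omega_1}$. There are $t_1,\dots,t_L\in[a_1,b_1]$ and real numbers $\mu_1,\dots,\mu_L$ with $\sum_l|\mu_l|\le1$ such that*
$$e_j:=\delta\,\mathbf 1_{\{j=0\}}-\sum_l\mu_lt_l^j\quad\text{satisfies}\quad|e_j|\le\varepsilon b_1^j,\qquad 0\le j<J.$$

*Proof.* Lemma 7, with radius $b_1$, shows that every polynomial satisfies
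$$\delta|p(0)|\le\max\big(\|p\|_{[a_1,b_1]},\,\varepsilon\|p\|_{b_1\mathbb D}\big).$$
Apply Lemma 8, test the resulting identity on $p(t)=t^j$, and take real parts. This gives a signed measure on $[a_1,b_1]$, of total variation at most one, that satisfies the required inequalities. Its first $J$ moments lie in the convex hull of the vectors $\pm(1,t,\dots,t^{J-1})$. By Carathéodory's theorem, $J+1$ such vectors suffice. ∎

### D.2 Transport between Gaussian priors

Let $\kappa=(n/d)^{1/4}$. Let $\Pi$ be an orthogonal projector on $\mathbb R^n$, and let $\Sigma$ be an $s\times s$ diagonal matrix with entries in $[0,b_1]$. For a continuously differentiable path $\bar X(\tau)\in\mathbb R^{n\times s}$, put
$$X=\bar X(\tau)+n^{-1/2}\Pi\,\Xi\,\Sigma^{1/2},\qquad \mathfrak m_j(\tau)=\bar X(\tau)\Sigma^j\bar X(\tau)^\top,$$
with $\Sigma^0=I$. Let $\mathbb Q_\tau$ be the law of $\kappa XV^\top+Z$. Here $\Xi$, $V$ and $Z$ are independent standard Gaussian matrices of sizes $n\times s$, $d\times s$ and $n\times d$. In this lemma a prime denotes $d/d\tau$.

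**Lemma 5.** *For every $\psi>0$,*
$$\mathrm{KL}(\mathbb Q_\psi\|\mathbb Q_0)^{1/2}\le C\sqrt n\int_0^\psi\Big(\sum_{j<J}\Lambda^j\|\mathfrak m_j'\|_F+\zeta^J\|\bar X'\|_F\Big)d\tau.$$

*Proof.* First use only part of the noise, and put $A=\kappa XV^\top+\varsigma Z$. Let $F$ be smooth and compactly supported. Let $\nabla$ be the $n\times d$ matrix of partial derivatives, all acting on $F$. Then
$$\frac d{d\tau}\mathbb EF(A)=\kappa\,\mathbb E\big[\operatorname{tr}(\bar X'^{\top}\nabla V)F(A)\big]. \tag{9}$$

Write $Y\equiv\tilde Y$ if $\mathbb E[YF(A)]=\mathbb E[\tilde YF(A)]$ for all such $F$. Multiplication by a polynomial in $\nabla$ preserves this relation, because derivatives of test functions are test functions. Gaussian integration by parts in $V$ and in $\Xi$ gives
$$V\equiv\kappa\nabla^\top X,\qquad X\equiv\bar X+(\kappa/n)\Pi\nabla V\Sigma.$$
Put $\mathcal B(Y)=Y^\top\Pi Y/\lambda_*^2$. Since $\kappa^2/n=\lambda_*^{-2}$, substituting these relations into each other $J$ times gives
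$$V\equiv\kappa\sum_{j<J}\mathcal B(\nabla)^j\nabla^\top\bar X\Sigma^j+\mathcal B(\nabla)^JV\Sigma^J.$$

Insert this into (9). The entries of $\nabla$ commute, so $\nabla\mathcal B(\nabla)^j\nabla^\top$ is symmetric. We may therefore replace $\bar X\Sigma^j\bar X'^\top$ by its symmetric part $\mathfrak m_j'/2$ inside the trace. Thus (9) equals
$$\mathbb E\sum_{i,k}\Big(\frac{\kappa^2}2\sum_{j<J}\mathfrak m_j'\nabla\mathcal B(\nabla)^j+\kappa\bar X'\Sigma^JV^\top\mathcal B(\nabla)^J\Big)_{ik}\partial_{ik}F(A).$$
Condition on $X,V$ and apply (12) to $\partial_{ik}F$. We obtain $\frac d{d\tau}\mathbb EF(A)=\mathbb E\langle\nabla F(A),\mathcal W\rangle$, where
$$\mathcal W=\frac{\kappa^2}2\sum_{j<J}\varsigma^{-2j-1}\mathfrak m_j'\,[Z\mathcal B(Z)^j]^\sharp+\kappa\varsigma^{-2J}\bar X'\Sigma^JV^\top[\mathcal B(Z)^J]^\sharp.$$

By Lemma 9, each multiplication by $\mathcal B(Z)$ in this formula increases $\|\cdot\|_\sharp$ by a factor of at most $1+2\beta J/n$. Multiplying a constant vector by $Z^\top$ increases it by a factor $\sqrt d$. Apply these bounds row by row, conditionally on $V$ in the last term. Since $\kappa^2\sqrt d=\sqrt n$ and $\kappa\sqrt d=\lambda_*$,
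$$\|\mathcal W\|_{L^2}\le\frac{\sqrt n}{2\varsigma}\sum_{j<J}\Lambda^j\|\mathfrak m_j'\|_F+\lambda_*(\Lambda b_1)^J\|\bar X'\|_F.$$

The laws of $A$ solve the continuity equation with velocity $\mathbb E[\mathcal W\mid A]$. By Lemma 10 and Jensen's inequality, the distance $W_2$ between the laws at $0$ and $\psi$ is at most $\int_0^\psi\|\mathcal W\|_{L^2}\,d\tau$.

Finally, add independent noise of variance $1-\varsigma^2$. Joint convexity of KL, applied to an optimal coupling, gives $\mathrm{KL}(\mathbb Q_\psi\|\mathbb Q_0)\le W_2^2/(2(1-\varsigma^2))$. ∎

### D.3 Constructing hypotheses

Fix an orthonormal $U_0\in\mathbb R^{n\times r}$ with first column $u$, and put $\Pi^\circ=I-U_0U_0^\top$. Fix also an orthonormal $E\in\mathbb R^{n\times N}$ with $U_0^\top E=0$. Hypotheses are indexed by unit vectors $x$ in a subspace $\mathcal S$. We use three settings, where $c_1$ is a small constant.

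| Case | $\mathcal S$ | $\psi^2$ | $\varepsilon^2$ | Used when |
|---|---|---|---|---|
| I | $\operatorname{col}(U_0)^\perp$ | $c_1K^{-1/2}$ | $c_1K^{-1/2}$ | always |
| II | $\operatorname{col}(E)$ | $c_0^2/L$ | $c_1N/(nK)$ | $q/(nK)\ge K^{-1/\omega}$ |
| III | $\operatorname{col}(U_0)^\perp$ | $a_1N/(18n)$ | $c_1/(K\psi^2)$ | $q/n\ge K^{-1/2}$ |

For $K\ge C$, each case has $\psi\le c_0$ and $K^{-1/\omega}\le\varepsilon\le1$. Take $\delta,t_l,\mu_l$ from Lemma 4.

**Reference model.** The signals are independent copies of $\kappa XV^\top$, where
$$X=X^\circ+n^{-1/2}\Pi^\circ\,\Xi\,\Sigma^{1/2}.$$
The $s=r+L(N+1)\le r+q$ columns are as follows.

- The $r$ *shared columns* have mean $wU_0$, and their entries of $\Sigma$ are zero.
- For each $l$, one *link column* has mean $|\mu_l|^{1/2}u$, and its entry of $\Sigma$ is $t_l$.
- For each $l$, a *block* of $N$ columns has mean $3\psi E$ in Case II and zero otherwise. Its entries of $\Sigma$ equal $t_l$.

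Let $\mathbb P_0$ be the resulting law of one view. It does not depend on $x$.

**Hypothesis $x$.** In Cases I and II, take $\Pi=\Pi^\circ$ and $\bar X(0)=X^\circ$. In Case III, condition on the row $x^\top\Xi$, take $\Pi=\Pi^\circ-xx^\top$, and let $\bar X(0)$ be the conditional mean of $X$. In each case the model has the form required by Lemma 5.

In the row $x^\top\bar X(0)$, let $g_l$ be the entry belonging to link $l$, and let $h_l$ be the norm of the part belonging to block $l$. Then:

- In Case I, $g_l=h_l=0$.
- In Case II, $g_l=0$ and $h_l=3\psi$.
- In Case III, $g_l\sim N(0,t_l/n)$ and $h_l^2\sim t_l\chi_N^2/n$.

Let $\mathcal E$ be the event that $|g_l|\le\psi$ and $h_l\ge3\psi$ for all $l$. For $\tau\in[0,\psi]$, put
$$g_l(\tau)=g_l-\operatorname{sgn}(\mu_l)|\mu_l|^{1/2}\tau,\qquad \Delta_l(\tau)=g_l(\tau)^2-g_l^2+\mu_l\delta\tau^2/w^2.$$
Obtain $\bar X(\tau)$ from $\bar X(0)$ by three changes.

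1. Replace the first shared column by $wu+(\delta\tau/w)x$.
2. Replace the mean of link $l$ by $|\mu_l|^{1/2}u+g_l(\tau)x$.
3. On $\mathcal E$, multiply the $x$-component of the mean of block $l$ by $(1-\Delta_l(\tau)/h_l^2)^{1/2}$. Outside $\mathcal E$, leave the blocks unchanged.

On $\mathcal E$ we have $|\Delta_l|\le4\psi^2$, $|\Delta_l'|\le6\psi|\mu_l|^{1/2}$ and $h_l^2-\Delta_l\ge5\psi^2$. The path is therefore well defined, and in all cases
$$\|\bar X'\|_F^2\le1+\sum_l|\mu_l|+2\sum_l|\mu_l|\le4. \tag{10}$$

Let $\mathbb P_x$ be the unconditional law of one view at $\tau=\psi$. Under hypothesis $x$, the views are independent draws from $\mathbb P_x$. The shared columns are the same in every view, and the first has direction $u+\varphi x$, where $\varphi=\delta\psi/w^2$.

### D.4 Bounding KL-divergence

**Lemma 6.** *If $c_1$ is small enough and the constant in Theorem 2 is large enough, then in each case*
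$$K\cdot\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le\tfrac{\log2}{32}\dim\mathcal S.$$

*Proof.* The mean $\bar Y_l$ of block $l$ at $\tau=0$ satisfies $\bar Y_l\bar Y_l^\top x=h_l^2x$. The third change therefore subtracts exactly $\Delta_lxx^\top$ from $\bar Y_l\bar Y_l^\top$. Adding the three changes gives
$$\mathfrak m_j(\tau)-\mathfrak m_j(0)=e_j\Big[\tau(ux^\top+xu^\top)+\frac{\delta\tau^2}{w^2}xx^\top\Big]+\mathbf 1_{\mathcal E^c}\sum_lt_l^j\Delta_l(\tau)\,xx^\top.$$
With $g=(g_l)_l$, we always have $\sum_l|\Delta_l'|\le2|g|+4\psi$. Hence, for $j<J$,
$$\|\mathfrak m_j'\|_F\le Cb_1^j\big(\varepsilon+(|g|+\psi)\mathbf 1_{\mathcal E^c}\big).$$
Apply Lemma 5, using $\Lambda b_1\le\zeta$, inequality (10) and $\zeta^J\le\varepsilon$. In Case III, average over the conditioning by convexity of KL. This gives
$$\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le Cn\psi^2\Big(\varepsilon^2+\mathbb E\big[(|g|^2+\psi^2)\mathbf 1_{\mathcal E^c}\big]\Big). \tag{11}$$

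In Case I we have $g=0$, so $K$ times (11) is at most $Cc_1^2n$.

In Case II the event $\mathcal E$ always holds, so $K$ times (11) is at most $Cc_1N$.

In Case III, Gaussian and chi-squared tail bounds give $\mathbb P(\mathcal E^c)\le3Le^{-cN}$. Since $N/\log K$ is large, Cauchy–Schwarz bounds the expectation in (11) by $K^{-2}$. Thus $K$ times (11) is at most $Cn(c_1+K^{-1})$.

The claim follows because $\dim\mathcal S=N$ in Case II and $\dim\mathcal S\ge n/2$ otherwise. ∎

### D.5 Checking the conditions

We show that, under each hypothesis, Conditions 1–3 hold with probability at least $3/4$.

Write $X^\circ=[wU_0,X_1^\circ]$. Since $X_1^\circ X_1^{\circ\top}\preceq uu^\top+9c_0^2EE^\top$, we have $\|X_1^\circ\|\le1$ for small $c_0$. For a unit vector $v=(v_0,v_1)$, split in the same way,
$$|X^\circ v|^2+v^\top\Sigma v\ge(w|v_0|-1)_+^2+a_1|v_1|^2\ge a_1-4/w^2.$$
The last step follows by treating $|v_0|\ge2/w$ and $|v_0|<2/w$ separately.

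Fix a small $\xi>0$. If $c_0$ is small in terms of $\xi$, then with probability at least $1-CKe^{-cn}$ every view satisfies
$$\|\Xi^\top\Pi^\circ\Xi/n-I\|\le\xi,\qquad \|X^{\circ\top}\Pi^\circ\Xi\|\le\xi\sqrt n,\qquad \sigma_s(V)^2\ge(1-\xi)d.$$
The middle bound uses that $\Pi^\circ X^\circ$ has rank at most $s$ and norm at most one. By (10), the factor $X$ under hypothesis $x$ differs from the reference factor by at most $2\psi$ in norm. Consequently,
$$\sigma_s(X)\ge(a_1-4/w^2-3\xi)^{1/2}-2c_0.$$
Choose $w$ large and $\xi,c_0$ small, so that $(1-\xi)\sigma_s(X)^2\ge a$. Then $M=\kappa XV^\top$ has column space $\operatorname{col}(X)$ and $\sigma_s(M)^2\ge a\lambda_*^2$. This proves Conditions 1 and 2.

Next, let $z$ be a unit vector orthogonal to the shared columns under hypothesis $x$. Then $|u^\top z|\le\varphi\le c_0$, so
$$|X_k^\top z|\le Cc_0+n^{-1/2}|\Xi_k^\top\Pi^\circ z|.$$
With probability at least $1-e^{-n/2}$, the matrix $[\Xi_1,\dots,\Xi_K]$ has norm at most $2\sqrt n+\sqrt{Ks}$. Since $P_k\preceq X_kX_k^\top/a$, uniformly in $z$,
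$$z^\top\bar Pz\le C\big(c_0^2+K^{-1}+s/n\big)\le\tfrac12.$$
This proves Condition 3. The total failure probability is at most $1/4$ because $n\ge C\log^2K$.

### D.6 Completing the proof

Let $m=\dim\mathcal S$, which we may assume is at least $32$. The Varshamov–Gilbert bound gives a set $\mathcal X$ of at least $2^{m/8}$ unit vectors in $\mathcal S$ with pairwise squared distances at least $1/2$.

For distinct $x,\tilde x\in\mathcal X$, the cosine of the angle between $u+\varphi x$ and $u+\varphi\tilde x$ lies in $[0,1-\varphi^2/8]$. The corresponding shared projectors are therefore at distance at least $\varphi/\sqrt8$.

Draw $x$ uniformly from $\mathcal X$. By Lemma 6 and Fano's inequality, every test errs with probability at least $1/2$. Hence every estimator has loss at least $\varphi/6$ with probability at least $1/2$. By Section D.5, this happens together with Conditions 1–3 with probability at least $1/4$. The minimax risk is thus at least
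$$\varphi/24\ge c\,\psi\,\varepsilon^{\omega_1}\ge cK^{-\eta/2}\psi\,\varepsilon^\omega,$$
where we used $\varepsilon\ge K^{-1/\omega}$.

Up to constants and powers of $\log K$, the values of $\psi\varepsilon^\omega$ in Cases I–III are
$$K^{-(1+\omega)/4},\qquad K^{-\omega/2}(q/n)^{\omega/2},\qquad K^{-\omega/2}(q/n)^{(1-\omega)/2}.$$
Whenever Case II or III is not used, its value is at most that of Case I. The largest of the three is at least $\rho/2$. Absorbing the logarithms into $K^{\eta/2}$ proves Theorem 2. ∎

## E Tools

### E.1 The slit disc

The first lemma is the classical two-constants theorem for a disc with a radial slit.

**Lemma 7.** *Let $0<a<R$. There is a harmonic function $h:\{|z|<R\}\setminus[a,R)\to(0,1)$ that tends to $0$ at every point of the slit and to $1$ at every point of the circle other than $R$. It satisfies $h(0)=\omega(a/R)$, and every polynomial obeys*
$$|p(0)|\le\|p\|_{[a,R]}^{1-h(0)}\,\|p\|_{R\mathbb D}^{h(0)}.$$

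*Proof.* Rescale so that $R=1$, and put $k=(1-a)/(1+a)$. The map
$$z\mapsto\sqrt{\Big(\frac{1-z}{1+z}\Big)^2-k^2}$$
sends the domain conformally onto the right half-plane. It sends the slit to the segment $(-\mathrm ik,\mathrm ik)$ and zero to $\sqrt{1-k^2}$. Let $\pi(1-h)$ be the angle subtended by this segment at the image point. Then $h$ has the stated boundary values, and
$$h(0)=1-\tfrac2\pi\arcsin k=\tfrac4\pi\arctan\sqrt a.$$
The inequality follows from the maximum principle for $\log|p|$. ∎

**Lemma 8.** *Let $E_1,E_2\subset\mathbb C$ be compact. Suppose that $\delta|p(0)|\le\max(\|p\|_{E_1},\varepsilon\|p\|_{E_2})$ for every complex polynomial $p$. Then there are complex measures $\mu$ on $E_1$ and $\nu$ on $E_2$, each of total variation at most one, such that $\delta p(0)=\int p\,d\mu+\varepsilon\int p\,d\nu$ for all $p$.*

*Proof.* The functional $(p|_{E_1},\varepsilon p|_{E_2})\mapsto\delta p(0)$ has norm at most one on a subspace of $C(E_1\sqcup E_2)$. Apply the Hahn–Banach and Riesz representation theorems. ∎

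### E.2 Hermite polynomials

For a polynomial $\phi$ in the entries of an $n\times d$ matrix, put $\phi^\sharp(Z)=\mathbb E_{Z'}\phi(Z+\mathrm iZ')$. This replaces each power of an entry by the monic Hermite polynomial of the same degree. The transform commutes with translations and with orthogonal changes of variables. If $\phi$ is homogeneous of degree $m$, Gaussian integration by parts gives
$$\mathbb E[\phi(\nabla)F(M+\varsigma Z)]=\varsigma^{-m}\,\mathbb E[\phi^\sharp(Z)F(M+\varsigma Z)]. \tag{12}$$

Define $\|\phi\|_\sharp^2=\mathbb E|\phi^\sharp(Z)|^2$, and sum over coordinates for vectors. In this inner product, distinct monomials are orthogonal, and $\prod Z_{ij}^{k_{ij}}$ has squared norm $\prod k_{ij}!$. Thus multiplication by $Z_{ij}$ is adjoint to $\partial_{ij}$.

**Lemma 9.** *Let $v$ be a vector of $d$ homogeneous complex polynomials of degree $m$, and let $\Pi$ be a real orthogonal projector of rank $k$ on $\mathbb R^n$. Then*
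$$\|\Pi Zv\|_\sharp^2\le(k+m)\|v\|_\sharp^2.$$
*The same holds for $Z^\top$, with $n$ and $d$ exchanged.*

*Proof.* By orthogonal invariance, assume that $\Pi$ keeps the first $k$ coordinates. The adjoint relation gives
$$\sum_{i\le k}\Big\|\sum_jZ_{ij}v_j\Big\|_\sharp^2=k\|v\|_\sharp^2+\sum_{i\le k}\sum_{j,l}\langle\partial_{il}v_j,\partial_{ij}v_l\rangle_\sharp.$$
By Cauchy–Schwarz, the last sum is at most $\sum_{i,j,l}\|\partial_{il}v_j\|_\sharp^2$. By Euler's identity, this is at most $m\|v\|_\sharp^2$. ∎

### E.3 Results from the literature

**Lemma 10** ([2, Theorem 8.3.1]). *Let $(\nu_\tau)_{\tau\in[0,\psi]}$ be a weakly continuous curve of probability measures with finite second moments on a Euclidean space. Suppose that $\partial_\tau\nu_\tau+\operatorname{div}(v_\tau\nu_\tau)=0$ in the sense of distributions for a Borel vector field $v_\tau$. Then*
$$W_2(\nu_0,\nu_\psi)\le\int_0^\psi\|v_\tau\|_{L^2(\nu_\tau)}\,d\tau.$$

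We also use four standard facts [19, 20].

- **Gaussian matrices.** The singular values of a standard Gaussian $m\times k$ matrix, $m\ge k$, lie in $[\sqrt m-\sqrt k-t,\sqrt m+\sqrt k+t]$. Each of the two bounds fails with probability at most $e^{-t^2/2}$.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
- **Varshamov–Gilbert bound.** For $m\ge8$, the cube $\{\pm1\}^m$ contains at least $2^{m/8}$ points at pairwise Hamming distance at least $m/8$.
- **Fano's inequality.** Let $x$ be uniform on $\mathcal X$. If the law of the data given each $x$ has divergence at most $D$ from one common reference law, then every test errs with probability at least $1-(D+\log2)/\log|\mathcal X|$.
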